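# A short proof of the quasistability radius formula for a vector integer linear programming problem in the Hölder metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vector integer linear programming problem with a finite set of at least two feasible solutions. Its criteria are split into ordered groups, compared by the Pareto rule inside a group and lexicographically across groups. Emelichev and Platonov [1] found the quasistability radius of this problem when perturbations of the criterion matrix are measured in the entrywise $l_p$ norm. We give a shorter proof of their formula for every partition and every $1\le p\le\infty$. The matrices under which one solution dominates another form, up to closure, a Cartesian product of half-spaces and whole spaces. Hence the radius can be computed row by row from the distance between a point and a half-space.

**Mathematics subject classification:** 90C10, 90C29, 90C31.

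**Keywords and phrases:** vector integer linear programming, Pareto set, lexicographic order, quasistability radius, Hölder metric, distance to a half-space.

## 1 Basic Definitions and Properties

Let $X\subset\mathbf Z^n$ be a finite set with $|X|>1$, and let $C\in\mathbf R^{m\times n}$ have rows $C_i$, $i\in N_m=\{1,\dots,m\}$. The problem under study is
$$Cx\to\min_{x\in X}.$$

Fix an ordered partition $\mathcal I=(I_1,\dots,I_s)$ of $N_m$ into nonempty groups. A subscript $I_k$ selects the coordinates of a vector, or the rows of a matrix, indexed by $I_k$. Inequalities between vectors, strict ones included, hold in every coordinate.

For $y,y'\in\mathbf R^m$ write $y\,\Omega\,y'$ if $y\ne y'$ and $y_{I_k}\ge y'_{I_k}$ for the least $k$ with $y_{I_k}\neq y'_{I_k}$. The set of generalized effective solutions is
$$G(C)=\{x\in X:\ \text{no } x'\in X\setminus\{x\} \text{ satisfies } Cx\,\Omega\,Cx'\}.$$
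It is nonempty, since it contains every lexicographic minimizer of $\big(\sum_{i\in I_1}C_ix,\dots,\sum_{i\in I_s}C_ix\big)$. For $s=1$ it is the Pareto set $P(C)$. For $\mathcal I=(\{1\},\dots,\{m\})$ it is the set $L(C)$ of lexicographic optima.

We need one fact about $\Omega$ (compare Properties 2 and 3 in [1]).

**Property 1.** $\quad y_{I_1}>y'_{I_1}\ \Rightarrow\ y\,\Omega\,y'\ \Rightarrow\ y_{I_1}\ge y'_{I_1}.$

Indeed, if $y_{I_1}>y'_{I_1}$, the definition of $\Omega$ is met with $k=1$. If $y\,\Omega\,y'$, then either $k=1$ or $y_{I_1}=y'_{I_1}$.

Let $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. The norm $\|\cdot\|_p$ of a matrix is the $l_p$ norm of the list of its entries. Put
$$\Xi_p=\{\varepsilon>0:\ G(C)\subseteq G(A)\ \text{ whenever }\ \|A-C\|_p<\varepsilon\}.$$
The problem is *quasistable* if $\Xi_p\neq\emptyset$. Its *quasistability radius* $\rho_p(C,\mathcal I)$ is $\sup\Xi_p$ in that case and $0$ otherwise.

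For a real number $t$ let $[t]^+=\max\{t,0\}$; on vectors this operation acts coordinatewise. For a nonempty set $S$ of vectors or matrices let $d(c,S)=\inf_{a\in S}\|c-a\|_p$. This distance does not change when $S$ is replaced by its closure.

## 2 Lemmas

Both lemmas are standard facts about distances; for the first see, e.g., [2]. We prove them so that the argument rests only on Hölder's inequality.

**Lemma 1.** *Let $z\in\mathbf R^n$ be a nonzero column, and let $H(z)$ be the half-space of rows $a$ with $az\le0$. Then for every row $c$*
$$d(c,H(z))=\frac{[cz]^+}{\|z\|_q}.$$

**Proof.** If $cz\le0$, both sides vanish. Let $cz>0$. Every $a\in H(z)$ satisfies
$$cz\le(c-a)z\le\|c-a\|_p\|z\|_q.$$
Equality holds throughout for $a=c-(cz/\|z\|_q)\,u$, where $u$ is a row with $\|u\|_p=1$ and $uz=\|z\|_q$. For $q<\infty$ one such row is $u_j=\operatorname{sign}(z_j)\,(|z_j|/\|z\|_q)^{q-1}$, with $u_j=0$ when $z_j=0$. For $q=\infty$ take the coordinate vector at a largest $|z_j|$, multiplied by $\operatorname{sign}(z_j)$. $\square$

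**Lemma 2.** *Let $S_1,\dots,S_m\subseteq\mathbf R^n$ be nonempty, and regard $S_1\times\dots\times S_m$ as the set of matrices $A$ with rows $A_i\in S_i$. Then*
$$d(C,S_1\times\dots\times S_m)=\big\|\big(d(C_1,S_1),\dots,d(C_m,S_m)\big)\big\|_p.$$

**Proof.** The number $\|C-A\|_p$ is the $l_p$ norm of the $m$ numbers $\|C_i-A_i\|_p$. It is continuous and nondecreasing in each of them, and they can approach their infima independently. $\square$

## 3 Theorem

**Theorem 1** (Emelichev and Platonov [1]). *Let $X\subset\mathbf Z^n$ be finite with $|X|>1$. For every $C\in\mathbf R^{m\times n}$, every ordered partition $\mathcal I$ of $N_m$ and every $1\le p\le\infty$,*
$$\rho_p(C,\mathcal I)=\min_{x\in G(C)}\ \min_{x'\in X\setminus\{x\}}\frac{\|[C_{I_1}(x'-x)]^+\|_p}{\|x'-x\|_q}.\tag{1}$$

**Proof.** Put $D(x,x')=\{A\in\mathbf R^{m\times n}: Ax\,\Omega\,Ax'\}$. The inclusion $G(C)\subseteq G(A)$ fails exactly when $A\in D(x,x')$ for some $x\in G(C)$ and $x'\in X\setminus\{x\}$. So $\varepsilon\in\Xi_p$ exactly when the open ball of radius $\varepsilon>0$ about $C$ misses all these sets. Therefore
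$$\rho_p(C,\mathcal I)=\min_{x\in G(C)}\ \min_{x'\in X\setminus\{x\}}d\big(C,D(x,x')\big).\tag{2}$$

Fix such a pair and put $z=x'-x\neq0$. By Property 1,
$$\{A:\ A_{I_1}z<0\}\ \subseteq\ D(x,x')\ \subseteq\ \{A:\ A_{I_1}z\le0\}.$$
The right-hand set is the closure of the left-hand one: subtract $tz^T$ from every row and let $t\downarrow0$. Hence it is also the closure of $D(x,x')$. It is a product, with factor $H(z)$ for each $i\in I_1$ and factor $\mathbf R^n$ for every other $i$. Lemmas 2 and 1 now give
$$d\big(C,D(x,x')\big)=\big\|\big(d(C_i,H(z))\big)_{i\in I_1}\big\|_p=\frac{\|[C_{I_1}z]^+\|_p}{\|z\|_q}.$$
Substituting this into (2) yields (1). $\square$

The proof in [1] establishes two opposite bounds. The lower bound uses a matrix estimate, derived separately for $p<\infty$ and $p=\infty$. The upper bound uses an auxiliary vector of slacks and a perturbing matrix, whose norm and action are computed separately for $p=1$ and $p>1$. Here, passing to the closure removes the slacks and all groups after the first. The product structure then replaces both the matrix estimate and the extremal matrix. The only step that relates $p$ to $q$ is the scalar Lemma 1. Some form of that step is unavoidable, because for integer $z$ with $cz>0$ it is the case $m=1$, $X=\{0,z\}$ of the theorem.

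Viewing a stability radius as a distance in the parameter space is an established idea. For scalar problems see the survey [3], and also [4, Lemma 2.2], where the $l_p$ radius of a unique optimum of a 0/1 problem is obtained from a Hölder estimate and an explicit perturbation. The closest vector result besides [1] is that of Emelichev and Kuz'min [5], a formula for the stability radius of a single Pareto optimal solution under a monotone norm. A general scheme for deriving radii of vector 0–1 problems is given in [6]. Quasistability for other parametric principles of optimality is studied in [7, 8], and the set of criterion matrices that make given solutions efficient is studied in [9]. I have compared the argument line by line only with those of [1] and [4]. The contribution claimed here is the derivation of (1) from the closure and product structure of $D(x,x')$; the formula and the two lemmas are not new.

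## 4 Corollaries

We keep the assumptions of Theorem 1. The first three corollaries appear in [1].

**Corollary 1.** *For the Pareto principle,*
$$\rho_p\big(C,(N_m)\big)=\min_{x\in P(C)}\ \min_{x'\in X\setminus\{x\}}\frac{\|[C(x'-x)]^+\|_p}{\|x'-x\|_q}.$$

If $x\in L(C)$, then $C_1(x'-x)\ge0$ for all $x'\in X$. This gives the next formula.

**Corollary 2.** *For the lexicographic principle,*
$$\rho_p\big(C,(\{1\},\dots,\{m\})\big)=\min_{x\in L(C)}\ \min_{x'\in X\setminus\{x\}}\frac{C_1(x'-x)}{\|x'-x\|_q}.$$

Let $S(C)$ be the set of those $x\in X$ for which no $x'\in X\setminus\{x\}$ satisfies $C_{I_1}x'\le C_{I_1}x$.

**Corollary 3.** *The problem is quasistable if and only if $G(C)=S(C)$.*

**Proof.** All numerators in (1) are positive exactly when $G(C)\subseteq S(C)$. The reverse inclusion always holds, by Property 1. $\square$

Since the proof treats the rows separately, each row may carry its own norm. Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(m)}$ be norms on $\mathbf R^n$, with duals $\|z\|_{(i)}^*=\max\{uz:\|u\|_{(i)}=1\}$. Let $\nu$ be a norm on $\mathbf R^m$ such that $0\le v\le w$ implies $\nu(v)\le\nu(w)$. Monotone norms were used in this context in [5].

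**Corollary 4.** *If matrices are measured by the norm $\nu\big(\|A_1\|_{(1)},\dots,\|A_m\|_{(m)}\big)$, the quasistability radius equals*
$$\min_{x\in G(C)}\ \min_{x'\in X\setminus\{x\}}\nu\big(\delta(x'-x)\big),$$
*where $\delta_i(z)=[C_iz]^+/\|z\|_{(i)}^*$ for $i\in I_1$ and $\delta_i(z)=0$ otherwise.*

**Proof.** Lemma 1 holds for any norm and its dual, since the definition of the dual norm supplies both the inequality and the row $u$. Lemma 2 uses only the continuity and monotonicity of the outer norm. The proof of Theorem 1 therefore applies unchanged. $\square$

## References

[1] Emelichev V.A., Platonov A.A. *Measure of quasistability of a vector integer linear programming problem with generalized principle of optimality in the Helder metric.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2008, No 2(57), 58–67.

[2] Mangasarian O.L. *Arbitrary-norm separating plane.* Operations Research Letters, 1999, **24**, 15–23.

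[3] Sotskov Yu.N., Leontev V.K., Gordeev E.N. *Some concepts of stability analysis in combinatorial optimization.* Discrete Applied Mathematics, 1995, **58**, 169–190.

[4] Friedlander M.P. *Smoothed analysis of stability radii over 0/1 polytopes.* arXiv:2611.01584, 2026.

[5] Emelichev V.A., Kuz'min K.G. *A general approach to studying the stability of a Pareto optimal solution of a vector integer linear programming problem.* Discrete Mathematics and Applications, 2007, **17**, No 4, 349–354.

[6] Emelichev V., Podkopaev D. *Quantitative stability analysis for vector problems of 0–1 programming.* Discrete Optimization, 2010, **7**, 48–63.

[7] Emelichev V.A., Bukhtoyarov S.E. *On two stability types for a multicriteria integer linear programming problem.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2020, No 1, 17–30.

[8] Emelichev V., Nikulin Yu. *Post-optimal analysis for multicriteria integer linear programming problem with parametric optimality.* Control and Cybernetics, 2020, **49**, No 2.

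[9] Perini T., Qiu D., Valeva S., Schaefer A.J. *On the structure of the inverse-feasible region of a multiobjective integer program.* Preprint, Optimization Online, 2025.
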